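# A Short Proof of Unbiasedness for Deadline Gradient Estimators in a Stochastic Flow Model under a Gap Condition

Claude

*Autonomous unpublished manuscript*

We consider the fraction of time during which a finite-buffer fluid queue with piecewise constant rates violates a deadline. Cassandras, Wardi, Panayiotou and Yao stated that its Infinitesimal Perturbation Analysis (IPA) derivative with respect to the buffer size is unbiased. We give a short proof that includes the derivation of the estimator. It assumes that events do not coincide and that, at rate changes and at the horizon, a fixed gap separates the buffer content from the level at which violations begin. No density assumptions are needed. The proof covers a constant level, which is the case treated by the original argument. It also covers a time-varying level if the gap is imposed at time zero and at the jumps and corners of the level as well. Two examples show that the original statement is false in its printed generality, so some such qualification is necessary.

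**Keywords:** Stochastic Flow Model, Perturbation Analysis, Unbiasedness, Deadline Constraints

## 1. Introduction

The expected performance of a stochastic hybrid system is rarely available as a formula, and its optimization usually relies on gradient estimates. *Infinitesimal Perturbation Analysis* (IPA) obtains these by differentiating a single sample path [4, 5]. The estimate is *unbiased* when differentiation and expectation commute. This is normally shown by dominated convergence, starting from a Lipschitz bound on the sample cost [7]. In *Stochastic Flow Models* (SFMs), such bounds are known for loss and workload as functions of the buffer size [2, 8].

A hard deadline is more delicate. Its cost integrates an indicator function, and the sample derivative involves the reciprocals of the speeds at which the buffer content crosses a level. These speeds may be small. Cassandras, Wardi, Panayiotou and Yao [3] derive the estimator from their calculus for hybrid automata and assert its unbiasedness in their Theorem 4.1. Their argument applies the mean value theorem, and then bounds each reciprocal speed through three nested conditional expectations, two density bounds and a logarithmic integral. We know of no simpler published proof. The topic also appears in the earlier conference paper [6], whose text we have not seen.

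In this paper we estimate the cost increment directly. Changing the buffer size by $h$ moves the content by at most $|h|$, so the indicator can change only while the content is within $|h|$ of the level. On each linear piece of the path, the gap condition makes this an $O(|h|)$ *fraction* of the piece. The lengths of the pieces add up to the horizon, so neither their number nor any probability density enters the bound.

Several ingredients are known. The buffer sensitivities in Lemma 2.1 go back to [2, 3, 8] and are proved again here. The fact that a gap forces a minimum crossing speed appears in [3], where it supplies a limit of integration. Brémaud and Lasgouttes [1] combine level crossings with dominated convergence for nonsmooth functionals of the G/G/1 workload, whose paths descend at a fixed speed. Inequality (8) below is the affine case of the familiar Remez-type estimates for sublevel sets.

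Theorem 4.1 of [3] cannot be proved exactly as printed, because it admits counterexamples. We prove it in the setting of its original argument, without the density assumptions. For arbitrary piecewise constant service rates and deadlines, we prove it under a corrected gap condition. In both cases, existence of the sample derivative rests on the exclusion of coincident events.

Section 2 describes the model, derives the estimator and proves unbiasedness, also for soft deadlines with a constant service rate. Section 3 compares our hypotheses with those of [3] and gives the counterexamples.

## 2. A Fluid Queue with Deadlines

Fix a horizon $T>0$ and a buffer size $\theta>0$. The arrival rate $\alpha(t)$, the service rate $\beta(t)$ and the deadline $d(t)$ are nonnegative random processes on $[0,\infty)$.

**Assumption A1:** *The processes $\alpha,\beta,d$ do not depend on $\theta$. With probability 1 (w.p.1) they are finite, right-continuous and piecewise constant, with finitely many jumps in each bounded interval.*

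Let $\tau_1<\dots<\tau_M$ be the jump times of $\alpha-\beta$ in $(0,T)$. Set $\tau_0=0$, $\tau_{M+1}=T$ and $R_i=\alpha(\tau_i)-\beta(\tau_i)$. The buffer content starts at $x(\theta,0)=0$ and moves at the net inflow rate until a boundary stops it. Thus, for $t\in[\tau_i,\tau_{i+1}]$,

$$x(\theta,t)=\min\{\theta,\max\{0,z_i(\theta,t)\}\},\qquad z_i(\theta,t)=x(\theta,\tau_i)+R_i(t-\tau_i). \tag{1}$$

The delay of fluid arriving at time $t$ is $\omega(\theta,t)=\inf\{s\ge0:\int_t^{t+s}\beta\ge x(\theta,t)\}$. It exceeds $d(t)$ exactly when $g(\theta,t)>0$, where

$$g(\theta,t)=x(\theta,t)-y(t),\qquad y(t)=\int_t^{t+d(t)}\beta(s)\,ds.$$

We call $y$ the *level*, and write $g(t)$ for $g(\theta,t)$ at the fixed value of $\theta$. With $\lambda$ denoting Lebesgue measure on $[0,T)$, the hard and soft deadline costs are

$$D_1(\theta)=\frac1T\,\lambda\{t:g(\theta,t)>0\},\qquad D_2(\theta)=\frac1T\int_0^T[\omega(\theta,t)-d(t)]^+dt. \tag{2}$$

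Let $J_k(\theta)=E[D_k(\theta)]$ for $k=1,2$.

By A1, the level is piecewise affine, with right derivative $\beta(t+d(t))-\beta(t)$. The *exogenous times* are $\tau_0,\dots,\tau_{M+1}$ together with the points of $(0,T)$ where $y$ jumps or changes slope. A *hitting time* is a time at which $x(\theta,\cdot)$ reaches $0$ or $\theta$ from inside $(0,\theta)$. By (1), each $(\tau_i,\tau_{i+1}]$ contains at most one hitting time.

The exogenous times and hitting times are together called *breakpoints*. They cut $[0,T]$ into finitely many open intervals $I_j$, called *pieces*. On each piece $g$ is affine, with slope

$$\dot g(t)=\begin{cases}\alpha(t)-\beta(t+d(t)) & \text{if } 0<x(\theta,t)<\theta,\\ \beta(t)-\beta(t+d(t)) & \text{otherwise.}\end{cases} \tag{3}$$

**Assumption A2′:** *W.p.1, none of $\tau_1,\dots,\tau_M$ is a hitting time, and the one-sided limits of $g$ at the breakpoints, taken within $[0,T]$, are nonzero.*

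Assumption A2 of [3], as displayed, only forbids simultaneous jumps of $\alpha,\beta,d$. The accompanying text interprets it as excluding concurrent events, and it is invoked to assert that the sample derivative exists. Assumption A2′ makes this stronger interpretation precise. We use it only to establish the existence and the form of the sample derivatives.

### 2.1. Infinitesimal Perturbation Analysis

Let $\chi(t)=1$ if the last boundary visited by $x(\theta,\cdot)$ during $[0,t]$ is $\theta$, and let $\chi(t)=0$ if it is $0$. Throughout, $|h|<\theta$.

**Lemma 2.1:** *Under A1, the following hold w.p.1.*

*(i) $|x(\theta+h,t)-x(\theta,t)|\le|h|$ for all $h$ and all $t\in[0,T]$.*

*(ii) Assume also A2′. If $u\in(\tau_i,\tau_{i+1}]$ is not a hitting time, then*

$$x(\theta+h,t)=x(\theta,t)+h\chi(u)$$

*for all sufficiently small $|h|$ and all $t\in[\tau_i,\tau_{i+1}]$ sufficiently near $u$.*

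*Proof:* Both parts follow by induction on $i$ in (1). For (i), a minimum or maximum moves by at most $|h|$ when each of its arguments does.

For (ii), we have $z_i(\theta+h,t)=z_i(\theta,t)+h\chi(\tau_i)$ for small $|h|$. This is trivial for $i=0$. For $i\ge1$ it follows from the induction hypothesis at $\tau_i$, which is not a hitting time. If $R_i=0$, then $x=z_i$ and $\chi$ is constant on the interval, so we are done.

If $R_i\ne0$, then $z_i(\theta,u)\notin\{0,\theta\}$, since $u$ is not a hitting time. Hence (1) selects the same argument for all $(h,t)$ near $(0,u)$. According as this argument is $0$, the buffer size or $z_i$, the increment of $x$ is $0$, $h$ or $h\chi(\tau_i)$. In each case it equals $h\chi(u)$. ■

Define $B(\eta)=\{t\in[0,T):|g(t)|\le\eta\}$. Since $y$ does not depend on $\theta$, part (i) gives

$$\mathbf 1[g(\theta+h,t)>0]=\mathbf 1[g(t)>0]\qquad\text{for } t\in[0,T)\setminus B(|h|). \tag{4}$$

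This relation yields both the estimator and its unbiasedness.

**Lemma 2.2:** *Under A1 and A2′, w.p.1 the set $U$ of zeros of $g$ in $(0,T)$ is finite, $D_1$ is differentiable at $\theta$, and*

$$D_1'(\theta)=\frac1T\sum_{u\in U}\frac{\chi(u)}{|\dot g(u)|}. \tag{5}$$

*Proof:* By A2′, every zero lies inside a piece on which $g$ has nonzero slope. Hence $U$ is finite and, for small $|h|$, the set $B(|h|)$ is the disjoint union of the intervals $|t-u|\le|h|/|\dot g(u)|$, $u\in U$. On the interval around $u$, Lemma 2.1(ii) gives

$$g(\theta+h,t)=\dot g(u)(t-u)+h\chi(u).$$

The part of this interval where $g$ is positive therefore changes in length by $h\chi(u)/|\dot g(u)|$. By (4), nothing changes elsewhere. Summing over $u$ proves (5). ■

The derivation in [3] considers crossings with $0<x(\theta,u)<\theta$. For these, (3) shows that (5) is the estimator of [3, Lemma 4.3], with the factor $1/T$ omitted there restored. The absolute values replace the alternating signs of upward and downward crossings. As in [3, Lemma 4.2], crossings caused by jumps of $d$ contribute nothing. Formula (5) also covers a moving level that crosses a full buffer.

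### 2.2. Unbiasedness

Let $l_j$ be the length of the piece $I_j$, and define

$$m_j=\sup_{t\in I_j}|g(t)|,\qquad Q=\frac1T\sum_j\frac{l_j}{m_j}, \tag{6}$$

with $1/0=\infty$. Since $\sum_j l_j=T$, the random variable $Q$ is a weighted average of the numbers $1/m_j$.

**Theorem 2.1:** *Assume A1 and $E[Q]<\infty$. If $D_1'(\theta)$ exists w.p.1, then $J_1$ is differentiable at $\theta$ and*

$$J_1'(\theta)=E[D_1'(\theta)]. \tag{7}$$

*In particular, if A2′ also holds, then the estimator (5) is unbiased.*

*Proof:* For each piece and each $\eta>0$, we claim that

$$\lambda(B(\eta)\cap I_j)\le 4\eta\, l_j/m_j. \tag{8}$$

This is clear if $\eta\ge m_j/2$ or if the set is empty. Otherwise $g$ varies by at least $m_j/2$ over $I_j$, so $|\dot g|\ge m_j/(2l_j)$ there. The set has length at most $2\eta/|\dot g|$, which proves (8).

Summing (8) over $j$ and using (4), we obtain

$$|D_1(\theta+h)-D_1(\theta)|\le\frac1T\lambda(B(|h|))\le 4Q\,|h|.$$

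Dominated convergence of the difference quotients gives (7). ■

The gap clause of Assumption A4 in [3] requires that $|g(\tau_i)|\ge\epsilon$ w.p.1, for a constant $\epsilon>0$. We now show that conditions of this kind make $Q$ bounded.

**Corollary 2.1:** *Assume A1 and A2′, and let $\epsilon>0$ be a constant. The estimator (5) is unbiased in each of the following cases.*

*(i) W.p.1, the level $y$ is constant on $[0,T]$, with a possibly random value, and $|g(\tau_i)|\ge\epsilon$ for $i=1,\dots,M+1$.*

*(ii) $\beta$ and $d$ are positive deterministic constants with $\beta d\ne\theta$, and w.p.1 $|g(\tau_i)|\ge\epsilon$ for $i=1,\dots,M$.*

*(iii) $\beta$ and $d$ are arbitrary, and w.p.1 the one-sided limits of $g$ at all exogenous times have absolute value at least $\epsilon$.*

*Proof:* By Theorem 2.1, it suffices to bound every $m_j$ below by one positive constant.

In case (i), the exogenous times are the $\tau_i$, and $g$ is constant from a hitting time until the next $\tau_i$. The value of $g$ at the right end of any piece is thus $g(\tau_i)$ for some $i\ge1$, and $m_j\ge\epsilon$.

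In case (ii), each piece starts at one of $\tau_1,\dots,\tau_M$, or with an empty or full buffer. Hence $m_j\ge\min\{\epsilon,\beta d,|\theta-\beta d|\}$.

In case (iii), each piece has an exogenous endpoint, since there is at most one hitting time between consecutive exogenous times. Hence $m_j\ge\epsilon$. ■

These hypotheses are needed only at the value of $\theta$ under study, and no moment of $M$ is required.

Theorem 2.1 also applies to some models with no gap. Let $\beta,d$ be as in case (ii), and suppose that $E[M]<\infty$ and that $|R_i|\ge r$ for $i=0,\dots,M$, where $r>0$ is a constant. At most $M+1$ pieces have $0<x<\theta$, and each of them has $m_j\ge rl_j/2$. Therefore

$$Q\le\frac{2(M+1)}{rT}+\frac1{\min\{\beta d,|\theta-\beta d|\}},$$

so $E[Q]<\infty$.

The soft deadline result [3, Theorem 4.2] needs no gap either.

**Theorem 2.2:** *Assume A1, and let $\beta$ be a positive deterministic constant. If $D_2'(\theta)$ exists w.p.1, then $J_2'(\theta)=E[D_2'(\theta)]$. Under A2′ it does exist w.p.1, and*

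$$D_2'(\theta)=\frac1{\beta T}\int_0^T\chi(t)\,\mathbf 1[g(t)>0]\,dt.$$

*Proof:* Here $\omega=x/\beta$, so $D_2(\theta)=(\beta T)^{-1}\int_0^T[g(\theta,t)]^+dt$. By Lemma 2.1(i), the difference quotients of the integrand are bounded by $1$, and those of $D_2$ by $1/\beta$. Bounded convergence gives the first claim. Under A2′, Lemma 2.1(ii) shows that the former quotients tend to $\chi(t)\mathbf 1[g(t)>0]$ outside the finite set of breakpoints and zeros of $g$. Bounded convergence in $t$ gives the formula. ■

## 3. The Scope of the Original Assumptions

Besides A1 and A2, Theorem 4.1 of [3] makes two assumptions. Assumption A3 requires the $R_i$ to be bounded and to have bounded densities. Assumption A4 requires the $x(\theta,\tau_i)$ to have bounded densities and to satisfy the gap clause.

The proof in [3] works in a narrower setting than this. Its equation (59) replaces the denominators $\alpha(u)-\beta(u+d(u))$ by net inflow rates, and its next step measures the distance to a fixed level. Both steps treat $y$ as constant between consecutive $\tau_i$. By A2, $y$ does not jump at these times, so it is then constant throughout. The proof also counts only intervals between two of the $\tau_i$, which in effect makes $T$ the last of them. This is the setting of Corollary 2.1(i), which needs neither A3 nor the density clause of A4.

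The printed statement leaves two points open: whether A4 is imposed at $T$, and whether its density clause permits atoms at $0$ and $\theta$. We examine all of the resulting readings.

### 3.1. No Condition at the Horizon

In this reading the statement is false, whether or not atoms are permitted.

**Example 3.1:** Let $T=3$ and $\theta\in(3,4)$. Let $R_0$, $R_1$, $V$ be independent and uniform on $[1,2]$, $[3,4]$, $[3,4]$ respectively. Take $\beta\equiv1$ and $d\equiv V$. Let $\alpha=1+R_0$ on $[0,1)$ and $\alpha=1+R_1$ afterwards.

The only rate change is at $\tau_1=1$. There the content $x(\theta,1)=R_0$ has a bounded density and lies at least $1$ below the level $y=V$. Thus A1–A4 hold, and so does A2′.

If $V<\theta$, the content reaches $V$ by time $2$ and then stays above it. Otherwise it never exceeds $V$. Hence

$$D_1(\theta)=W\,\mathbf 1[V<\theta],\qquad W=\frac13\Big(2-\frac{V-R_0}{R_1}\Big)\ge\frac13.$$

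The sample derivative is $0$ w.p.1, whereas $J_1(\theta+h)-J_1(\theta)\ge h/3$ for small $h>0$. The estimator is therefore biased.

By Corollary 2.1(ii), this failure cannot occur under A2′ when $\beta$ and $d$ are positive deterministic constants with $\beta d\neq\theta$.

### 3.2. A Condition at the Horizon

Suppose first that A4 is imposed at $T$, excludes atoms, and holds for every buffer size in an interval $\Theta$. The statement is then true for a trivial reason. A buffer that fills stays full until the next $\tau_i$, so a buffer of any size $\theta_0\in\Theta$ w.p.1 never fills. By (1), $x(\theta,\cdot)=x(\theta_0,\cdot)$ for all $\theta\ge\theta_0$. Hence $J_1$ is constant on $\Theta$, and the estimator is zero.

In the remaining reading, A4 is imposed at $T$ and permits atoms at the boundaries. Corollary 2.1(i) settles the case of a constant level. For a moving level the statement is false, even if the deadline is constant and every crossing has $0<x<\theta$.

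**Example 3.2:** Let $T=4$, $d\equiv4$ and $\theta\in(5,6)$. Let $R_0$, $A$, $V$ be independent and uniform on $[7,8]$, $[0,1]$, $[1,2]$ respectively. Let $\alpha=1+R_0$ on $[0,1)$ and $\alpha=A$ afterwards. Let $\beta$ take the values $1$, $A+V$, $A$, $A+2$ on $[0,5)$, $[5,6)$, $[6,7)$, $[7,\infty)$ respectively.

The only rate change before $T$ is at $\tau_1=1$, and $R_1=A-1$ is uniform. On $[0,1]$ the level equals $4$ and the buffer fills. On $(1,4]$ we have $x(\theta,t)=\theta-(1-A)(t-1)\in(0,\theta)$ w.p.1. By (3), $g$ has slopes $-V$, $0$, $-2$ on $(1,2)$, $(2,3)$, $(3,4)$ respectively. Moreover,

$$g(0)=-4,\qquad g(1)=\theta-4>1,\qquad g(4)=\theta-6-V<-1.$$

Thus A1–A4 hold in the present reading, and so does A2′. Measuring the set where $g>0$ gives

$$4D_1(\theta)=1-\frac4{R_0}+\min\Big\{\frac{\theta-4}{V},\ 1+\frac{\theta-4-V}{2}\Big\}+\mathbf 1[V<\theta-4].$$

The minimum is $1$-Lipschitz in $\theta$ and is differentiable w.p.1 at each fixed $\theta$, so its derivative commutes with expectation. The indicator has sample derivative $0$ w.p.1 and expectation $\theta-5$. Consequently,

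$$J_1'(\theta)=E[D_1'(\theta)]+\tfrac14\qquad\text{for every }\theta\in(5,6).$$

The bias comes from the piece $(2,3)$, whose endpoints are corners of $y$ but are not among the $\tau_i$. Corollary 2.1(iii) extends the gap condition to such points.

## 4. Conclusions

For a fluid queue with piecewise constant data and no coincident events, the hard deadline IPA estimator is unbiased whenever the average $Q$ in (6) is integrable. The proof uses the recursion for the buffer content and one inequality for affine functions. With a constant level and a gap at the rate changes and the horizon, it recovers the result of [3] without density assumptions. With a moving level, it applies when the gap is imposed on both sides of every exogenous time. The examples show that the condition at the horizon and the condition at the corners of the level cannot in general be omitted.
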